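\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title[Complete feature learning from two-sided initialization]{Complete Feature Learning from Two-Sided Initialization:\\ Global Convergence of Jointly Trained Neural Networks in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

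\begin{document}
\maketitle

\begin{abstract}
Can plain gradient training of both layers of a two-layer network learn an unknown single-index function from a number of samples linear in the dimension? We study this question for online stochastic gradient descent in the high-dimensional, infinite-width limit. In this limit, Imai, Nishiyama and Imaizumi found that a network with equal initial second-layer weights can \emph{unlearn} its features. We consider initial weights in an interval around zero, and prove two global convergence theorems. (i) For a polynomial activation with no missing Hermite degree and a generic teacher of the same degree, the excess risk tends to zero for an open and dense set of initial laws, with no assumption on the trajectory. (ii) For smooth activations and teachers with no missing Hermite degree, and every initial law that fills the interval, the predictor cannot converge to anything but the teacher, even if the weights diverge. Both theorems hold at every fixed ratio of the two learning rates, and they give guarantees with $O(d)$ samples. The proof shows that a failure would force every neuron to unlearn. A monotonicity formula and a sign rule then show that unlearning, at any Hermite degree, expels small neurons of one sign.
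\end{abstract}

\section{Introduction}

\textbf{Background.}
The single-index model is the basic test case for feature learning. The response depends on one direction in $\R^d$ through an unknown link function, and a network has to find both. Guarantees with $O(d)$ samples usually rely on training the layers one after the other \cite{AAM,Ba}. When the layers are trained together, the high-dimensional dynamics reduces to a dimension-free flow \cite{AAM,BMZ}, whose long-time behavior is poorly understood. Berthier, Montanari and Zhou \cite{BMZ} predicted that the flow learns all Hermite components of the link when the second layer is much faster than the first. Gerbelot and Mourrat \cite{GM} proved this for the constant and linear components.

Imai, Nishiyama and Imaizumi \cite{INI} described a way in which joint training fails. They start all second-layer weights from the same value, as in \cite{MU}, and obtain a two-variable ordinary differential equation (ODE). Under a fast-slow ansatz, they show that the alignment with the teacher can rise and then return to zero while the second layer diverges. Only the linear part of the teacher is retained. This is \emph{feature unlearning}.

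\textbf{Motivation.}
With equal initial weights, the predictor is confined to a two-parameter family. It cannot fit a generic teacher of degree three or more, even when no unlearning occurs. We therefore ask what happens under a random second layer. Does unlearning persist, and does the network learn the whole teacher?

The global convergence theory of Chizat and Bach \cite{CB} does not answer this. It requires initial neurons in every direction, whereas in high dimension all neurons start with zero alignment. It also requires convergence of the parameters, which fails during unlearning.

\textbf{Approach.}
We label each neuron by its initial second-layer weight. The network is then a moving curve in the plane of weight and alignment, and the neuron with label zero stays at the origin. We first use connectedness to show that a failure pulls the entire curve to zero alignment. We then analyze this collapse without an ansatz and reach a contradiction.

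\textbf{Results and implications.}
Once the initial weights fill an interval around zero, the teacher is the only possible limit of the predictor. For generic polynomial problems, the risk converges to its minimum for an open and dense set of initial laws. In particular, the failures seen under equal initial weights can be removed by changing an arbitrarily small fraction of those weights.

\textbf{Key novelty and approach.}
Our contributions are the following.
\begin{itemize}
\item \emph{No spurious limit} (Theorem \ref{thm:limit}). We remove the two requirements of \cite{CB} described above, and assume only that each Hermite coefficient of the predictor converges.
\item \emph{Unconditional generic convergence} (Theorem \ref{thm:generic}). For polynomial activations and generic teachers, no convergence assumption is needed on an open and dense set of initial laws. Corollary \ref{cor:sgd} gives the consequences for sample complexity.
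\item \emph{Unlearning at every degree} (Theorem \ref{thm:scaling} and Proposition \ref{prop:sharp}). We determine the scaling law of unlearning for general initial laws. We also show that learning can fail for all one-sided initial laws, and for all initial laws if the activation misses a degree.
\end{itemize}
We do not prove that the predictor converges for one \emph{prescribed} law, such as the uniform law. We also obtain no explicit bound on the training time or the width, beyond their independence of $d$.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or $\ell^2$ norm. Dots denote time derivatives, and primes denote derivatives in the alignment variable. The relation $u\lesssim v$ means $u\le Cv$ for a constant $C$, and $u\asymp v$ means $u\lesssim v\lesssim u$. The set of probability laws on a compact interval $I$, with the weak topology, is $\mP(I)$. The point mass at $\omega$ is $\delta_\omega$.

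\section{Setup}

\subsection{Online supervised learning}
We use the model and algorithm of \cite{INI}, with first-layer weights rescaled to unit length. The data satisfy
\[
x\sim\mathcal N(0,I_d),\qquad y=\sigma_\star(\langle w_\star,x\rangle)+\text{noise},
\]
where $\|w_\star\|=1$ and the noise is an independent centered Gaussian variable of fixed variance. The network is
\[
f(x)=\frac1m\sum_{i=1}^m a_i\,\sigma(\langle w_i,x\rangle),\qquad \|w_i\|=1 .
\]
At step $t$ we draw a fresh batch of size $n$ and form $\mathcal L_t=\frac1{2n}\sum_{j\le n}(y_j-f(x_j))^2$. With a fixed $\gamma>0$, stochastic gradient descent (SGD) updates
\begin{equation}\label{eq:sgd}
a_i^{t+1}=a_i^t-\gamma\,\partial_{a_i}\mathcal L_t,\qquad
w_i^{t+1}=\frac{w_i^t-\gamma\nabla_{w_i}\mathcal L_t}{\|w_i^t-\gamma\nabla_{w_i}\mathcal L_t\|}.
\end{equation}
The excess risk $\mathcal R^t$ is one half of the mean of $(\sigma_\star(\langle w_\star,x\rangle)-f(x))^2$ over $x$, after $t$ steps.

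\subsection{Conditions}
The following assumptions are in force throughout, except where Proposition \ref{prop:sharp} drops one of them.

\begin{assumption}[Proportional regime]
We have $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.
\end{assumption}

\subsubsection{Teacher and student models}
Let $h_k$ be the orthonormal Hermite polynomials. As in \cite{INI}, the link and the activation are centered.

\begin{assumption}[Regularity]\label{ass:reg}
The functions $\sigma=\sum_{k\ge1}c_kh_k$ and $\sigma_\star=\sum_{k\ge1}c_{\star,k}h_k$ are $C^2$, with polynomially bounded derivatives up to order two.
\end{assumption}

\begin{assumption}[No missing degree]\label{ass:gap}
There are $1\le\bar k_\star\le\bar k\le\infty$ such that $c_k\ne0$ exactly when $k\le\bar k$, and $c_{\star,k}\neq0$ exactly when $k\le\bar k_\star$.
\end{assumption}

A non-vanishing condition of this kind also appears in \cite{BMZ}. No relation between the signs of $c_k$ and $c_{\star,k}$ is imposed. The centered versions of $\tanh(z+b)$ and $\log(1+e^{z+b})$ have $\bar k=\infty$ for all but countably many $b$, since each $c_k$ is a nonzero analytic function of $b$.

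\subsubsection{Training process}
Fix a compact interval $I$ with $0$ in its interior.

\begin{assumption}[Initialization]
The $w_i^0$ are uniform on the sphere, the $a_i^0$ have law $\rho\in\mP(I)$, and all are independent.
\end{assumption}

We call $\rho$ \emph{two-sided} if its support is $I$. The initialization of \cite{INI} is $\rho=\delta_{\bar a}$.

\section{Preparation: Reduction to a flow of neurons}

\subsection{ODE of macroscopic variables}
Each label $\omega\in I$ carries a weight $a_\tau(\omega)$ and an alignment $R_\tau(\omega)$. From now on, $\Ep$ is the average over $\omega\sim\rho$, and $\|R\|_\infty$ is the essential supremum of $|R|$ under $\rho$. Define the moments, the predictor, the risk and the residual potential by
\[
M_k=\Ep[aR^k],\quad F=(c_kM_k)_{k\ge1},\quad L=\tfrac12\|c_\star-F\|^2,\quad
V(s)=\sum_{k\ge1}c_k(c_{\star,k}-F_k)s^k .
\]
The dimension-free flow is
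\begin{equation}\label{eq:ode}
\boxed{\ \dot a_\tau=V_\tau(R_\tau),\qquad \dot R_\tau=a_\tau(1-R_\tau^2)V_\tau'(R_\tau),\qquad (a_0,R_0)=(\omega,0).\ }
\end{equation}
This is the system of \cite{BMZ} without the constant Hermite term. For $\rho=\delta_{\bar a}$ it is the ODE of \cite{INI}.

Suppose that the second layer has relative learning rate $\kappa>0$, so that $\dot a=\kappa V(R)$. Replacing $(a,\sigma)$ by $(a/\sqrt\kappa,\sqrt\kappa\,\sigma)$ restores \eqref{eq:ode}. Our results therefore cover every fixed ratio of learning rates.

We measure the size of the second layer and the dissipation by
\[
A=\Ep[a^2]^{1/2},\qquad D=\Ep\big[V(R)^2+a^2(1-R^2)V'(R)^2\big].
\]

\begin{lemma}\label{lem:basic}
The system \eqref{eq:ode} has a unique global solution. It depends continuously on $(\rho,\omega)$, uniformly on bounded time intervals, and $V_\tau,V'_\tau$ are uniformly bounded on $[-1,1]$. Moreover:
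\begin{enumerate}
\item[(a)] $\dot L=-D$, and $L$ is strictly decreasing unless $\rho=\delta_0$.
\item[(b)] $A\dot A=\Ep[aV(R)]=\langle c_\star-F,F\rangle$ and $|\dot A|\le\sqrt D$. Also $A_\tau=o(\sqrt\tau)$, and $(1+A^2)D\to0$ along some sequence of times tending to infinity.
\item[(c)] The label $0$ stays at $(0,0)$. Put $B_\tau=\int_0^\tau V_t'(0)\,dt$. As $\omega\to0$ and $\rho'\to\rho$, the solution under $\rho'$ satisfies $(a_\tau(\omega),R_\tau(\omega))/\omega\to(\cosh B_\tau,\sinh B_\tau)$.
\end{enumerate}
\end{lemma}

We write $L_\tau(\rho)$ to show the initial law, and $L_\infty(\rho)=\lim_{\tau\to\infty}L_\tau(\rho)$.

\subsection{Validation of ODE}
Reductions of the following type are known \cite{AAM,BMZ,INI}. Appendix \ref{app:valid} proves the version that we need, together with Lemma \ref{lem:basic}.

\begin{proposition}\label{prop:valid}
Fix $\tau>0$. There is a constant $C$ such that, for all large $m$ and every $(a_i^0)\in I^m$ with empirical law $\rho_m$,
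\[
\lim_{n,d\to\infty}\mathbb P\Big(\big|\mathcal R^{\lfloor m\tau/\gamma\rfloor}-L_\tau(\rho_m)\big|\le C/m\Big)=1 .
\]
\end{proposition}

\section{Feature unlearning as collapse to the origin}

\subsection{Complete learning and unlearning}

\begin{definition}
The flow achieves \emph{complete learning} if $L_\infty=0$. It exhibits \emph{feature unlearning} if $\rho\ne\delta_0$, $L_\infty>0$ and $\|R_\tau\|_\infty\to0$.
\end{definition}

With equal weights, an unlearned network keeps only the linear term, because $aR$ stays bounded while $R\to0$. With general weights, large contributions of opposite signs can cancel and form finite differences of any order. The candidate limits are then all the Hermite truncations
\[
F^{(k)}=(c_{\star,1},\dots,c_{\star,k-1},0,0,\dots),\qquad\text{with risk}\quad \ell_k=\tfrac12\sum_{j\ge k}c_{\star,j}^2 .
\]
A proof of global convergence must exclude each of them.

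\subsection{Mechanism}
We outline the argument here. The proofs are in Appendices \ref{app:origin} and \ref{app:main}.

Suppose that $V_\tau$ converges to a nonzero function. A neuron at which $V$ is not small and has the sign of $a$ keeps growing, and so do its neighbors. This would dissipate an infinite amount of risk. Hence every neuron is trapped near a zero of $V$. The neurons form a connected curve through the origin, so all of them are trapped near $R=0$. Failure therefore means unlearning, with some limit $F^{(k)}$.

Near $F^{(k)}$, the potential has $k-1$ small critical points $z_i$, and the neurons gather at them. The first $k-1$ moments are already fitted. This determines the total weight $b_i$ at $z_i$, and after a normalization of signs it gives
\begin{equation}\label{eq:rule}
b_i\,z_i\,V''(z_i)>0 .
\end{equation}
A monotonicity formula shows that the weights eventually grow in proportion to themselves, so $b_iV(z_i)\ge0$. But $V(0)=0$, so $V$ and $V''$ have opposite signs at the first positive critical point. This contradicts \eqref{eq:rule}. All the $z_i$ must therefore be negative. A small neuron with positive weight then meets no critical point as it moves to the right, and it leaves the collapsing group.

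\section{Theoretical grounding}\label{sec:theory}

\subsection{Conditions for complete learning}
Our first theorem applies to the uniform initialization and needs no genericity.

\begin{theorem}[No spurious limit]\label{thm:limit}
Let $\rho$ be two-sided. If each coordinate of $F_\tau$ converges as $\tau\to\infty$, then $L_\tau\to0$.
\end{theorem}

The hypothesis is also necessary for the conclusion. It allows the weights to diverge, and it holds in the unlearning scenario of \cite{INI}. Our second theorem has no hypothesis on the trajectory.

\begin{theorem}[Generic global convergence]\label{thm:generic}
Let $\bar k<\infty$. There is a proper algebraic subset of $\R^{\bar k}$, depending only on $\sigma$, such that the following holds for every teacher $c_\star$ outside it.
\begin{enumerate}
\item[(i)] The set $\mG=\{\rho\in\mP(I):L_\infty(\rho)=0\}$ is open and dense. Every finitely supported law is a limit of laws in $\mG$ in total variation.
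\item[(ii)] No two-sided law exhibits feature unlearning. A two-sided law belongs to $\mG$ whenever $A_\tau$ is bounded or $\tau D_\tau$ is bounded.
\end{enumerate}
\end{theorem}

The last condition holds, for example, if the risk curve is eventually convex.

\subsection{Sample complexity}
For fixed $m$ and $\tau$, running \eqref{eq:sgd} for $\lfloor m\tau/\gamma\rfloor$ steps uses $O(d)$ samples.

\begin{corollary}\label{cor:sgd}
Let $\epsilon>0$, and put $p(m,\tau)=\liminf_{n,d\to\infty}\mathbb P(\mathcal R^{\lfloor m\tau/\gamma\rfloor}\le\epsilon)$.
\begin{enumerate}
\item[(i)] If $\rho\in\mG$ in Theorem \ref{thm:generic}, or if Theorem \ref{thm:limit} applies, there is $\tau$ such that $p(m,\tau)\to1$ as $m\to\infty$.
\item[(ii)] For the activations and teachers of Theorem \ref{thm:generic} and every two-sided $\rho$, there is $\tau$ such that $p(m,\tau)>0$ for all large $m$.
\end{enumerate}
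\end{corollary}

By (ii), for these problems, a number of runs from the uniform initialization that does not depend on $d$ contains a successful run with probability as close to one as desired.

\subsection{Scaling law of feature unlearning}
Unlearning remains possible when $\rho$ is not two-sided. Its rate is determined by the first degree that is lost.

\begin{theorem}[Scaling law]\label{thm:scaling}
Suppose that the flow from some $\rho\in\mP(I)$ exhibits feature unlearning and that each coordinate of $F_\tau$ converges. Then $F_\tau\to F^{(k)}$ for some $2\le k\le\bar k_\star$, and
\[
L_\tau-\ell_k\asymp\tau^{-1/(2k-1)},\qquad A_\tau\asymp\tau^{(k-1)/(2k-1)} .
\]
\end{theorem}

For $k=2$ this gives the exponent $1/3$ of \cite{INI}. Finally, neither the presence of both signs nor Assumption \ref{ass:gap} can simply be dropped.

\begin{proposition}\label{prop:sharp}
Let $\sigma=c_1h_1+c_kh_k$ and $\sigma_\star=c_{\star,1}h_1+c_{\star,k}h_k$, where $c_1,c_k,c_{\star,1}>0>c_{\star,k}$. Suppose that $k=2$ and $\rho$ is supported in $[0,\infty)$, or that $k=3$ and $\rho\in\mP(I)$ is arbitrary. Then $L_\tau\ge c_{\star,k}^2/2$ for all $\tau$.
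\end{proposition}

\section{Conclusion}

For single-index models with no missing degree, small second-layer weights of both signs make the teacher the only possible limit of the predictor. For generic polynomial problems, complete learning holds on an open and dense set of initial laws. Two questions remain open. One is to exclude perpetual oscillation of the predictor for a prescribed law. The other is to treat multi-index teachers, where the one-dimensional sign rule \eqref{eq:rule} has no evident analogue.

\appendix

\section{Related works}

\subsection{Feature learning and unlearning}
Layer-wise training of single-index and multi-index models is analyzed in \cite{AAM,Ba,Bietti,Damian}. The authors of \cite{AAM} note that existing global convergence results need a convergent flow and a spread-out initialization, and they use layer-wise training to avoid these requirements. Joint training with a fast second layer is studied in \cite{BMZ,GM}. Those works include a constant Hermite term, which we do not, and they concern the times at which components are learned, which we do not address. The use of large weights at small alignments to represent Hermite components is central to \cite{BMZ}. Feature unlearning was proposed in \cite{MU} for training on a fixed sample. The population mechanism studied here is that of \cite{INI}.

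\subsection{Global convergence of mean-field dynamics}
The escaping set in Lemma \ref{lem:collapse} is the device of Chizat and Bach \cite{CB}; see \cite{PPP} for recent work in this line. The idea of assuming convergence of the potential, instead of the parameters, appears in \cite{Woj}. These results start from neurons in all directions. The main work of the present paper is to produce an escaping neuron when all alignments start at zero.

\subsection{Homogeneous flows and distance functions}
The quantity $\Phi$ in Lemma \ref{lem:energy} is analogous to the normalized margin of homogeneous networks \cite{LL}, and to the control functions in the proof of the gradient conjecture \cite{KMP}. The dimension count in Lemma \ref{lem:finite} is the one behind the Euclidean distance degree \cite{ED}.

\section{Proof of validation of ODE}\label{app:valid}

Put $S(s)=\sum_k c_kc_{\star,k}s^k$ and $Y(s)=\sum_kc_k^2s^k$. Assumption \ref{ass:reg} gives $\sum_k k^2(c_k^2+c_{\star,k}^2)<\infty$, so $S,Y\in C^2[-1,1]$. With $(\tilde a,\tilde R)$ an independent copy of $(a,R)$,
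\[
V(s)=S(s)-\Ep[aY(sR)],\qquad L=\tfrac12\|c_\star\|^2-\Ep[aS(R)]+\tfrac12\Ep[a\tilde aY(R\tilde R)] .
\]

\begin{proof}[Proof of Lemma \ref{lem:basic}]
The vector field is locally Lipschitz in the supremum norm over labels, and it preserves $|R|\le1$. Differentiating $L$ gives $\dot L=-D$. Hence $\|c_\star-F\|\le\|c_\star\|$, and the Cauchy--Schwarz inequality bounds $V$ and $V'$ on the closed unit disc. Global existence follows, and continuity follows from Gronwall's inequality. If $\rho\neq\delta_0$, then $D_0=(c_1c_{\star,1})^2\Ep[\omega^2]>0$. By uniqueness, the flow cannot reach an equilibrium in finite time. This proves (a).

The identities in (b) are direct. Since $\int_0^\infty D<\infty$, we have $\int_0^\tau\sqrt D=o(\sqrt\tau)$ and $\liminf_{\tau\to\infty}\tau D_\tau=0$, which gives the rest of (b).

For (c), note that $V(0)=0$. The pair $(a,R)/\omega$ starts at $(1,0)$ and solves a linear system whose off-diagonal coefficients are $V(R)/R$ and $(1-R^2)V'(R)$. Both converge to $V'(0)$.
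\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:valid}]
Put $h=\gamma/m$, $R_i=\langle w_i,w_\star\rangle$ and $Q_{ij}=\langle w_i,w_j\rangle$. Stop the iteration if some $|a_i|$ exceeds by one the uniform bound on $|a|$ for \eqref{eq:ode} on $[0,\tau]$. Constants below do not depend on $m$ or $d$.

Given the past, $-m\nabla_{w_i}\mathcal L_t$ equals its mean plus an average $\xi_i$ of $n$ independent centered vectors. Their covariance has operator norm $O(1)$, and their norm has fourth moment $O(d^2)$. Thus $\|\xi_i\|^2$ has mean $O(d/n)$ and variance $O(d^2/n^3+d/n^2)$. Also, the products $\langle\xi_i,w_\star\rangle$ and $\langle\xi_i,w_l\rangle$ tend to zero in probability, as does the noise in the update of $a_i$. The numbers of steps and neurons are fixed as $d\to\infty$. So, with probability tending to one, every step has the form
\begin{align*}
a_i^+&=a_i+h\Big[S(R_i)-\frac1m\sum_la_lY(Q_{il})\Big]+O(h^2),\\
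w_i^+&=w_i+ha_i(I_d-w_iw_i^\top)\Big[S'(R_i)w_\star-\frac1m\sum_la_lY'(Q_{il})w_l\Big]+h\xi_i+O(h^2),
\end{align*}
with $\|\xi_i\|\le C$ and with the products above bounded by $h$.

Let $\Delta=\max_{i\ne j}|Q_{ij}-R_iR_j|$. Projecting the second equation orthogonally to $w_\star$ gives $\Delta^+\le\Delta+Ch(\Delta+1/m)$. Initially $\Delta$ and the $R_i$ tend to zero in probability, so $\Delta=O(1/m)$ throughout. The recursion for $(a_i,R_i)$ is therefore the Euler scheme for \eqref{eq:ode} under $\rho_m$, with local error $O(h/m)$. Its global error is $O(1/m)$, and the stopping rule is never used when $m$ is large. Finally,
\[
\mathcal R=\tfrac12\|c_\star\|^2-\frac1m\sum_ia_iS(R_i)+\frac1{2m^2}\sum_{i,j}a_ia_jY(Q_{ij})=L_\tau(\rho_m)+O(1/m).\qedhere
\]
\end{proof}

\section{Analysis near the origin}\label{app:origin}

A \emph{state} is a pair $(a,R)$ of bounded random variables with $|R|\le1$ and $L\le\frac12\|c_\star\|^2$. Each moment $M_j$ with $j\le\bar k$ is bounded uniformly over states. The same holds for $V$ and $V'$ on the unit disc. We often omit the index of a sequence of states.

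\subsection{Limits of collapsing states}
Consider states with $\|R\|_\infty\to0$ and $V\to\bar V\not\equiv0$ locally uniformly in the unit disc. Let $k\le\bar k$ be the order of $\bar V$ at $0$. Fix $s_0\in(0,1/2)$ such that $\bar V'$ has no complex zero with $0<|s|\le s_0$. By Hurwitz's theorem, eventually
\[
V'=gP,\qquad P(s)=\prod_{i=1}^{k-1}(s-z_i),\qquad \bar z:=\max_i|z_i|\to0,
\]
where $g\to\bar V'(s)/s^{k-1}$ uniformly on $|s|\le s_0$. For $k=1$ we take $P=1$ and $\bar z=0$. The definition of $D$ gives
\begin{equation}\label{eq:P}
\Ep|aP(R)|\lesssim\sqrt D .
\end{equation}
Let $H$ be a bounded analytic function on the unit disc, scalar or $\ell^2$-valued, that vanishes to order at least $l\ge k$ at $0$. Then
\begin{equation}\label{eq:div}
\big\|\Ep[aH(R)]\big\|\lesssim\big(\sqrt D+\bar z^{\,l-k+1}\big)\sup\|H\| .
\end{equation}
To see this, divide $H(s)/s$ by $P$. The quotient is bounded on $|s|\le s_0$, so \eqref{eq:P} controls its contribution. The remainder is the interpolation polynomial at the $z_i$, of degree at most $k-2$. By Newton's formula its coefficients are $O(\bar z^{\,l-k+1})$, and they multiply the bounded moments $M_1,\dots,M_{k-1}$.

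\begin{lemma}\label{lem:trunc}
If in addition $D\to0$, then $F\to F^{(k)}$ in $\ell^2$, and $c_{\star,k}\ne0$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:div} to $H(s)=(c_js^j)_{j\ge k}$. This gives $(F_j)_{j\ge k}\to0$. For $j<k$, the Taylor coefficient $c_j(c_{\star,j}-F_j)$ of $V$ tends to zero, and $c_j\ne0$. The $k$th coefficient of $\bar V$ is therefore $c_kc_{\star,k}$, and it is nonzero.
\end{proof}

For the rest of this appendix, fix $2\le k\le\bar k_\star$ and put
\[
\mE=L-\ell_k,\qquad q=\frac1{k-1},\qquad\beta=c_kc_{\star,k},\qquad\mu=\frac{c_{\star,k-1}}{c_{k-1}},\qquad\eta=A\sqrt D .
\]
Now $\bar V(s)=\sum_{j\ge k}c_jc_{\star,j}s^j$. Assumption \ref{ass:gap} gives $\beta\mu\ne0$.

The flow has two symmetries. The first is $(a,\omega,c_\star)\mapsto(-a,-\omega,-c_\star)$, which changes the signs of both $\beta$ and $\mu$. The second is $R\mapsto-R$ with $c_{\star,j}\mapsto(-1)^jc_{\star,j}$, which changes exactly one of them. Since $0$ is also interior to $-I$, we may and do assume that
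\[
\beta>0,\qquad\mu>0 .
\]

Call a sequence of states \emph{settling} if $\|R\|_\infty$, $\mE$ and $D$ tend to zero. We work in a class $\mX$ of states with the following property:
\begin{equation}\label{eq:H}
\text{every settling sequence in $\mX$ satisfies $F\to F^{(k)}$.}
\end{equation}
Constants may depend on $\mX$. If $\bar k<\infty$, the class of all states has this property. Indeed, any limit point of $F$ along a settling sequence has risk $\ell_k>0$, and hence a nonzero potential. By Lemma \ref{lem:trunc} it is a truncation, and the risk determines which one.

\subsection{A monotonicity formula}

\begin{lemma}\label{lem:virial}
There are $\delta_*,c,C_*>0$ such that every state in $\mX$ with $\|R\|_\infty\le\delta_*$ and $0\le\mE\le\delta_*$ satisfies $A\ge1$ and
\begin{equation}\label{eq:virial}
D\ge cA^{-2-2q},\qquad\big|\Ep[aV(R)]-q\mE\big|\le C_*A^2D .
\end{equation}
Along every settling sequence in $\mX$, we have $\bar z\lesssim\eta$.
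\end{lemma}

\begin{proof}
Since $\ell_k<\frac12\|c_\star\|^2$, the norm $\|F\|$ is bounded below when $\mE$ is small. Also $\|F\|\lesssim A\|R\|_\infty$. Hence $A\ge1$ for small $\delta_*$. If $D$ is bounded below, \eqref{eq:virial} follows from $|\Ep[aV(R)]|\le\eta$. It therefore suffices to prove the bounds along an arbitrary settling sequence.

\emph{Step 1: $\bar z\gtrsim A^{-q}$.}
We have $|s|^{k-1}\lesssim|P(s)|+\bar z^{\,k-1}$. By \eqref{eq:P}, $|M_{k-1}|\lesssim\sqrt D+A\bar z^{\,k-1}$. The claim follows because $M_{k-1}\to\mu$.

\emph{Step 2: $\bar z\lesssim\eta$.}
Suppose instead that $\eta/\bar z\to0$ along a subsequence. Put
\[
p_n(u)=\bar z^{\,1-k}P(\bar zu),\qquad v_n(u)=\frac{V(\bar zu)}{\bar z^{\,k}u}.
\]
We may assume that $p_n\to p$. The limit is monic of degree $k-1$, its roots lie in the closed unit disc, and one of them has modulus one. Then $v_n\to v:=k\beta u^{-1}\int_0^up$ locally uniformly, and $|v_n(u)|\lesssim1+|u|^{k-1}$ for $|u|\le s_0/\bar z$.

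For $0\le j\le k-2$, let $H_n(u)=u^jv_n(u)/(u-2\mathrm i)^{k-1}$, and put $U=R/\bar z$. The factor $u^j/(u-2\mathrm i)^{k-1}$ is bounded on $\R$, so
\[
\bar z^{\,k-1}\,\Ep[aUH_n(U)]=O(\eta/\bar z)\to0 .
\]
Let $\pi_n(u)=\sum_{l\le k-2}\pi_{n,l}u^l$ interpolate $H_n$ at the roots of $p_n$, with multiplicity. Its coefficients converge. Since $H_n-\pi_n=O(1+|u|^{k-2})$, we have $|u(H_n-\pi_n)(u)|\lesssim|p_n(u)|$ for real $|u|\le s_0/\bar z$. By \eqref{eq:P}, the last display also equals
\[
\sum_{l\le k-2}\pi_{n,l}\,\bar z^{\,k-2-l}M_{l+1}+O(\sqrt D)=\mu\,\pi_{n,k-2}+o(1).
\]
Thus, for every $j\le k-2$, the remainder of $u^jv/(u-2\mathrm i)^{k-1}$ modulo $p$ has degree less than $k-2$. If the remainder for $j=0$ were nonzero of degree $l$, the choice $j=k-2-l$ would contradict this. So $p$ divides $v$. Comparing degrees and leading coefficients gives $k\int_0^up=up(u)$. This forces $p=u^{k-1}$, a contradiction.

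Steps 1 and 2 prove the first bound in \eqref{eq:virial}. They also give $\sqrt D=\eta/A\lesssim\eta\bar z\lesssim\eta^2$.

\emph{Step 3: the second bound.}
Write $V=\sum_jr_js^j$. From $V'=gP$ we get $r_j=O(\bar z^{\,k-j})$ for $j<k$. Together with \eqref{eq:div}, this gives $\|F-F^{(k)}\|\lesssim\bar z+\sqrt D$. Using \eqref{eq:div} with $l=k+1$,
\[
\mE=\tfrac12\|F-F^{(k)}\|^2-\Ep[a\bar V(R)]=-\beta M_k+O(\bar z^2+\sqrt D).
\]
In $(k-1)V-sV'=\sum_j(k-1-j)r_js^j$, the terms with $j\le k-2$ have coefficients $O(\bar z^2)$, and the term $j=k-1$ is absent. Also $r_k=\beta-c_k^2M_k$. Hence
\[
(k-1)\Ep[aV(R)]-\Ep[aRV'(R)]=-\beta M_k+O(\bar z^2+\sqrt D).
\]
Finally, $|\Ep[aRV'(R)]|\lesssim\sqrt D$ and $\bar z^2+\sqrt D\lesssim\eta^2$.
\end{proof}

Say that a trajectory is \emph{$\delta$-collapsed from time $T$} if its states lie in $\mX$, if $\mE_\tau$ decreases strictly to $0$, and if $\|R_\tau\|_\infty\le\delta$ and $\mE_\tau\le\delta$ for all $\tau\ge T$. Define
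\[
\Phi=\log(\mE A^q)+qC_*\mE .
\]

\begin{lemma}\label{lem:energy}
After decreasing $\delta_*$, there is $e_0>0$ with the following property. On a trajectory that is $\delta_*$-collapsed from time $T$, the function $\Phi$ is nonincreasing and $\mE A^q\ge e_0$ for $\tau\ge T$.
\end{lemma}

\begin{proof}
Write $A\dot A=q\mE+r$, where $|r|\le C_*A^2D$. Since $D\ge\dot A^2$,
\[
\frac{d}{d\tau}\log(\mE A^q)\le-\frac{\dot A^2}{\mE}+\frac{q\dot A}{A}=-\frac{r(q\mE+r)}{A^2\mE}\le qC_*D .
\]
As $\dot\mE=-D$, this shows $\dot\Phi\le0$.

Put $e=\mE A^q$. The two bounds in \eqref{eq:virial} give
\begin{equation}\label{eq:logA}
\frac{d}{d\tau}\log A\le\frac{q\mE}{A^2}+C_*D\le C(e^2+\mE)\frac D{\mE}.
\end{equation}
Choose $e_0$ and $\delta_*$ so that $qC(e_0^2+\delta_*)\le1/2$. If $e<e_0$ at some time, then $\frac d{d\tau}\log e\le-D/(2\mE)$ from that time on, so $e^2\lesssim\mE$. By \eqref{eq:logA}, $A$ is then bounded. By \eqref{eq:virial}, $D$ is bounded below, which contradicts $\int D<\infty$.
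\end{proof}

\subsection{Position of the critical points}
The next lemma is the rigorous form of the sign rule. It covers all times of small dissipation, which is needed to follow a single neuron.

\begin{lemma}\label{lem:sign}
For every $K$ there is $0<\delta<\min(\delta_*,s_0)$ with the following property. Let a trajectory be $\delta$-collapsed from time $T$, with
\begin{equation}\label{eq:flat}
\Phi_T\le K,\qquad\Phi_T-\Phi_\infty\le\delta .
\end{equation}
Then, at every time $\tau$ with $\mE_\tau\le\mE_T/2$ and $D_\tau\le\delta$,
\begin{equation}\label{eq:slope}
\delta(s+\mE_\tau)^{k-1}\le V_\tau'(s)\le\delta^{-1}(s+\mE_\tau)^{k-1}\qquad(0\le s\le s_0).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that there are counterexamples with $\delta\to0$. Let $\tau^+$ be the offending time, and put $\eps=\mE_{\tau^+}$. We pass to subsequences freely.

\emph{Step 1: a nearby time of proportional growth.}
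Use $\theta=-\log\mE$ as a clock. By \eqref{eq:flat}, there is $\tau^-\le\tau^+$ with $\theta(\tau^+)-\theta(\tau^-)\le\sqrt\delta$ at which
\[
-\sqrt\delta\le\frac{d\Phi}{d\theta}=-1+\frac{q\mE\,A\dot A}{\eta^2}-qC_*\mE .
\]
Since $A\dot A\le\eta$, at this time we have $\dot A>0$ and $\eta\lesssim\eps$. Then \eqref{eq:virial} gives $A\dot A=(1+o(1))q\mE$, and so $\dot A^2\ge(1-o(1))D$. Therefore
\[
\Ep\big[(V(R)-a\dot A/A)^2\big]\le D-\dot A^2=o(D).
\]
By Cauchy--Schwarz, the negative part of $aV(R)$ satisfies
\begin{equation}\label{eq:neg}
\Ep[(aV(R))_-]=o(\eps)\qquad\text{at time }\tau^- .
\end{equation}

On $J=[\tau^-,\tau^+]$ we have $\mE\asymp\eps$. Lemmas \ref{lem:virial} and \ref{lem:energy} give $A\asymp\eps^{1-k}$ and $\sqrt D\gtrsim\eps^k$ there. Call a time in $J$ \emph{quiet} if $D\le\sqrt\delta$. Both endpoints are quiet, and
\begin{equation}\label{eq:budget}
\int_JD=O(\sqrt\delta\,\eps),\qquad\int_J\sqrt D=o(\eps^{1-k}),\qquad\int_{J\cap\{D>\sqrt\delta\}}\sqrt D=o(\eps).
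\end{equation}

\emph{Step 2: structure at quiet times.}
Define a signed measure by $\lambda_\tau(\chi)=\eps^{k-1}\Ep[a\chi(R/\eps)]$. Its total variation is bounded on $J$. Any choice of quiet times is a settling sequence. Along it, \eqref{eq:P} shows that $p_n(u)=\eps^{1-k}P(\eps u)$ satisfies
\begin{equation}\label{eq:supp}
\int|p_n|\,d|\lambda|\to0 .
\end{equation}
Suppose also that $\bar z=O(\eps)$, so that $p_n\to p$. Then $\lambda$ converges to a measure $\bar\lambda$ on the real roots of $p$, and \eqref{eq:supp} gives convergence of its moments up to order $k-1$. Since $\lambda(u^j)=\eps^{k-1-j}M_j$,
\begin{equation}\label{eq:mom}
\bar\lambda(u^j)=0\quad(1\le j\le k-2),\qquad\bar\lambda(u^{k-1})=\mu .
\end{equation}
Thus $\bar\lambda(u\pi)=\mu\neq0$ for every monic polynomial $\pi$ of degree $k-2$. It follows that $p$ has $k-1$ distinct nonzero real roots $\zeta_i$. Taking $\pi=p/(u-\zeta_i)$ gives
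\begin{equation}\label{eq:b}
\bar\lambda=\sum_ib_i(\zeta)\delta_{\zeta_i},\qquad b_i(\zeta)=\frac{\mu}{\zeta_i\,p'(\zeta_i)} .
\end{equation}
The map $\zeta\mapsto b(\zeta)$ is locally injective. Indeed, if $db=0$, differentiating \eqref{eq:mom} gives $\sum_ib_i\zeta_i^{j-1}d\zeta_i=0$ for $1\le j\le k-1$, and so $d\zeta=0$.

\emph{Step 3: the roots at $\tau^-$ are negative.}
At $\tau^-$ we have $\bar z\lesssim\eta\lesssim\eps$, so Step 2 applies. From now on, $\zeta$ and $p$ denote the limits at this time. Since $\eps^{-k}V(\eps u)\to k\beta\int_0^up$, localizing \eqref{eq:neg} near $\zeta_i$ gives
\[
b_i(\zeta)\int_0^{\zeta_i}p\ge0 .
\]
If $\zeta_i$ were the smallest positive root, then $p$ would have the sign of $-p'(\zeta_i)$ on $[0,\zeta_i)$. By \eqref{eq:b}, the product above would be negative. Hence all $\zeta_i$ are negative.

\emph{Step 4: the roots stay in place.}
Choose $r>0$ so small that the intervals $[\zeta_i-3r,\zeta_i+3r]$ are disjoint and negative, and that $b$ is injective on their product. Take smooth cutoffs $\chi_i$ supported in these intervals and equal to one within distance $2r$ of $\zeta_i$. Call a quiet time \emph{regular} if each complex disc $|u-\zeta_i|<r$ contains a root of $p_n$. The time $\tau^-$ is regular. Suppose that some quiet time is not, and let $\tau^*$ be the first one.

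By the last bound in \eqref{eq:budget}, there is a quiet time $\tau'<\tau^*$ in $J$ with $\int_{\tau'}^{\tau^*}\sqrt D=o(\eps)$. We compute
\[
\frac d{d\tau}\lambda_\tau(\chi_i)=\eps^{k-1}\Ep[V(R)\chi_i(R/\eps)]+\eps^{k-2}\Ep\big[a^2(1-R^2)V'(R)\chi_i'(R/\eps)\big].
\]
The first term is $O(\eps^{k-1}\sqrt D)$. The second is always $O(\sqrt D/\eps)$. At regular times it is also $O(D/\eps)$, because $|V'(\eps u)|\gtrsim\eps^{k-1}$ on the support of $\chi_i'$. By \eqref{eq:budget}, $\lambda_\tau(\chi_i)$ changes by $o(1)$ on $[\tau^-,\tau']$. Step 2 and the injectivity of $b$ now show that $\lambda_{\tau'}\to\sum_ib_i(\zeta)\delta_{\zeta_i}$.

For any smooth compactly supported $\chi$, the same computation gives
\[
|\lambda_{\tau^*}(\chi)-\lambda_{\tau'}(\chi)|\lesssim\eps^{-1}\int_{\tau'}^{\tau^*}\sqrt D=o(1).
\]
So $\lambda_{\tau^*}$ has the same limit. By \eqref{eq:supp} at time $\tau^*$, there are points converging to each $\zeta_i$ at which $p_n\to0$. Since $p_n$ is monic of degree $k-1$, it has a root converging to each $\zeta_i$. Thus $\tau^*$ is regular, a contradiction.

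In particular, $\tau^+$ is regular. At that time $V'(s)=g(s)P(s)\asymp(s+\eps)^{k-1}$ on $[0,s_0]$, with constants that are uniform along the subsequence. So \eqref{eq:slope} holds for small $\delta$, contrary to the choice of the counterexamples.
\end{proof}

\subsection{Escape of small neurons}

\begin{lemma}\label{lem:escape}
In the setting of Lemma \ref{lem:sign}, $B_\tau\to+\infty$. Moreover, there is $\delta'>0$, depending only on $\delta$ and the model, with the following property. If $\mE_{T_1}\le\min(\mE_T/2,\delta')$, then every label with $0<R\le a\le2R$ and $R<s_0$ at time $T_1$ later reaches $R=s_0$.
\end{lemma}

\begin{proof}
The set $\mathcal N=\{\tau:D_\tau>\delta\}$ satisfies $|\mathcal N\cap[\tau,\infty)|\le\mE_\tau/\delta$. At late times outside $\mathcal N$, \eqref{eq:slope} and Lemma \ref{lem:energy} give $V_\tau'(0)\gtrsim\mE_\tau^{k-1}\gtrsim1/A_\tau$. Since $A_\tau=o(\sqrt\tau)$ and $V'$ is bounded, $B_\tau\to+\infty$.

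Follow the given label while $a>0$ and $0<R<s_0$. Outside $\mathcal N$, \eqref{eq:slope} and its integral give
\[
\frac{\dot a}{a}\asymp\frac Ra(R+\mE)^{k-1},\qquad\frac{\dot R}R\asymp\frac aR(R+\mE)^{k-1}.
\]
So there is $\Lambda\ge2$ such that, outside $\mathcal N$, the ratio $a/R$ moves toward $1$ whenever it lies outside $[1/\Lambda,\Lambda]$. On $\mathcal N$ we have $|\dot a|\le CR$ and $|\dot R|\le Ca$. Choose $\delta'$ so that $4C\Lambda\delta'/\delta<\log2$. Then $a/R$ stays in $[1/(2\Lambda),2\Lambda]$, and $\log R$ loses at most $\log 2$ in total on $\mathcal N$. Hence $R$ stays bounded below, and $\log R$ increases at a rate bounded below outside $\mathcal N$. Thus $R$ reaches $s_0$.
\end{proof}

\begin{lemma}\label{lem:nocollapse}
No trajectory in $\mX$ satisfies both $L_\infty=\ell_k$ and $\sup_{\omega\in I}|R_\tau(\omega)|\to0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:energy}, $\Phi$ would decrease to a finite limit. So Lemmas \ref{lem:sign} and \ref{lem:escape} would apply with a large $T$. Take $T_1$ large, so that $B_{T_1}\ge1$ and hence $1<\coth B_{T_1}<2$. By Lemma \ref{lem:basic}(c), a small label $\omega>0$ satisfies the condition of Lemma \ref{lem:escape} at time $T_1$. It reaches $s_0$ after $T_1$. Since $T_1$ can be arbitrarily large, this is a contradiction.
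\end{proof}

\section{Proof of Section \ref{sec:theory}}\label{app:main}

\subsection{Proof of Theorems \ref{thm:limit} and \ref{thm:scaling}}
Suppose that each coordinate of $F_\tau$ converges, that $\rho\ne\delta_0$, and that $L_\infty>0$. Since $F_\tau$ is bounded and $\sum_kk^2c_k^2<\infty$, the potentials $V_\tau$ converge to some $\bar V$. The convergence holds in $C^1[-1,1]$ and uniformly on the unit disc.

We have $\bar V\not\equiv0$. Otherwise $F_\tau\to c_\star$ weakly, and $2L=\langle c_\star-F,c_\star\rangle-A\dot A$ would tend to zero along the times of Lemma \ref{lem:basic}(b).

\begin{lemma}\label{lem:collapse}
If $\rho$ is two-sided, then $\sup_{\omega\in I}|R_\tau(\omega)|\to0$.
\end{lemma}

\begin{proof}
The function $\bar V$ is analytic and nonconstant on $(-1,1)$. So, for all but countably many $\theta>0$, the level set $Z_\theta=\{|\bar V|=\theta\}$ is a finite subset of $(-1,1)$ on which $\bar V'\ne0$. Choose $T$ such that, for $\tau\ge T$, we have $|V_\tau-\bar V|\le\theta/2$ everywhere and $V_\tau'\bar V'>0$ on $Z_\theta$.

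After time $T$, the open set
\[
\mathcal U=\{(a,R):|\bar V(R)|>\theta,\ a\bar V(R)>0\}
\]
is forward invariant. Indeed, $|a|$ increases in $\mathcal U$, and the velocity points inward over $Z_\theta$. If one label were in $\mathcal U$ after time $T$, so would be a neighborhood of labels, of mass $p>0$. Then $D\ge p\theta^2/4$ forever, which is impossible. So no label is in $\mathcal U$ after time $T$.

A label with $R\in Z_\theta$ and $a\bar V(R)\ge0$ would enter $\mathcal U$ immediately. Hence labels cross $Z_\theta$ only into $\{|\bar V|<\theta\}$, and each component of this set is absorbing. Every label enters one of these components. Otherwise $a\operatorname{sign}\bar V(R)$ would increase at rate at least $\theta/2$, and the label would enter $\mathcal U$.

The sets of labels absorbed by the different components are open and disjoint, and they cover $I$. By connectedness, all labels are absorbed by the component containing $0$. By compactness, this happens within a bounded time. That component shrinks to $\{0\}$ as $\theta\to0$.
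\end{proof}

In the setting of either theorem we now have $\|R_\tau\|_\infty\to0$. Let $k$ be the order of $\bar V$ at $0$. Lemma \ref{lem:trunc}, applied along times with $D\to0$, gives $L_\infty=\ell_k$ and $k\le\bar k_\star$. Since $L_\infty<L_0=\ell_1$, we have $k\ge2$. The class of states visited by this trajectory satisfies \eqref{eq:H}, again by Lemma \ref{lem:trunc}, because $\mE\to0$ forces $\tau\to\infty$.

If $\rho$ is two-sided, Lemmas \ref{lem:nocollapse} and \ref{lem:collapse} contradict each other. This proves Theorem \ref{thm:limit}.

For Theorem \ref{thm:scaling}, weak convergence to $F^{(k)}$ and convergence of the risk to $\ell_k$ give $F_\tau\to F^{(k)}$ in $\ell^2$. Lemma \ref{lem:energy} gives $\mE\asymp A^{-q}$. Then \eqref{eq:virial} gives $-\dot\mE\gtrsim\mE^{2k}$, so $\mE\lesssim\tau^{-1/(2k-1)}$. The first inequality in \eqref{eq:logA} shows that $\tilde A=Ae^{C_*\mE}$ satisfies $\frac d{d\tau}\log\tilde A\lesssim\tilde A^{-2-q}$. Hence $A\lesssim\tau^{(k-1)/(2k-1)}$. The two lower bounds follow from these upper bounds and $\mE\asymp A^{-q}$. \qed

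\subsection{Critical predictors}
Let $\bar k<\infty$ and $\psi(s)=(c_js^{j-1})_{j\le\bar k}$. Then $F=\Ep[aR\psi(R)]$, and $V(s)=sW(s)$ with $W(s)=\langle c_\star-F,\psi(s)\rangle$.

For $F\ne c_\star$, let $Z_F$ be the set of zeros of $V$ in $[-1,1]$, and let $o_z$ be the multiplicity of the zero $z$. Put $n_z=o_z-1$ if $|z|<1$, and $n_z=o_z$ if $z=\pm1$. Thus $n_z$ is the multiplicity of $z$ as a zero of $(1-s^2)V'$. Define
\[
\mC=\big\{F\ne c_\star:\ F\in\operatorname{span}\{\psi^{(j)}(z):z\in Z_F,\ 0\le j<n_z\}\big\}.
\]

\begin{lemma}\label{lem:critical}
Consider states with $F_n\to F\ne c_\star$ and $D_n\to0$. Suppose that $\Ep[|a_n|\mathbf 1\{|V_n(R_n)|>\theta\}]\to0$ for every $\theta>0$. Then $F\in\mC$. The last hypothesis holds if $A_n^2D_n\to0$ or $\|V_n(R_n)\|_\infty\to0$.
\end{lemma}

\begin{proof}
Let $P_n$ be the monic factor of $(1-s^2)V_n'$ formed by the roots that converge to points of $Z_F$. It converges to $P=\prod_{z\in Z_F}(s-z)^{n_z}$, whose degree is less than $\bar k$ because $0\in Z_F$. Near $Z_F$ we have $|P_n|\lesssim|(1-s^2)V_n'|$. On the rest of $[-1,1]$, $|V_n|$ is bounded below. Therefore $\Ep|a_nP_n(R_n)|\to0$.

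Let $\pi_n$ be the remainder of $\psi$ modulo $P_n$. Then $F_n=\Ep[a_nR_n\pi_n(R_n)]+o(1)$. The moments that occur here are bounded, so $F$ lies in the span of the coefficients of $\psi$ modulo $P$. By Hermite interpolation, this is the span in the definition of $\mC$. The final assertion follows from $\Ep|aV(R)|\le A\sqrt D$ in the first case, and is immediate in the second.
\end{proof}

\begin{lemma}\label{lem:finite}
For $c_\star$ outside a proper algebraic subset of $\R^{\bar k}$, the set $\mC$ is finite.
\end{lemma}

\begin{proof}
Fix one of the finitely many patterns of multiplicities of $V$ at $0$, at $\pm1$, and at its other zeros in $[-1,1]$. Let $N<\bar k$ be the number of zeros of $W$ in $[-1,1]$, counted with multiplicity. The positions of the other zeros and the $\sum_zn_z$ coefficients of $F$ together form exactly $N$ parameters. Given the positions, $W$ lies in a linear space of dimension $\bar k-N$.

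So the pairs $(F,W)$ that arise with this pattern, over all teachers, lie in a semialgebraic set of dimension at most $\bar k$. The teacher $c_\star$ is a linear function of $(F,W)$. By the dimension formula for semialgebraic maps, the fibers of this function are finite outside a semialgebraic set of dimension less than $\bar k$. Such a set lies in a proper algebraic subset \cite{BCR}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}
Exclude the set in Lemma \ref{lem:finite} and the coordinate hyperplanes. Let $\mX$ be the class of all states. By Lemmas \ref{lem:basic}(b) and \ref{lem:critical}, $L_\infty(\rho)$ is zero or is the risk of an element of $\mC$. Thus $L_\infty$ takes finitely many values. It is also the infimum of the continuous functions $L_\tau$. Hence every set $\{\rho:L_\infty(\rho)\le\ell\}$ is open, and in particular $\mG$ is open.

For density, fix an open total variation ball in the set of finitely supported laws on $I$. Let $\ell$ be the minimum of $L_\infty$ on this ball, and let $\mO$ be the set of minimizers. Then $\mO$ is open in the ball, and $\ell<\frac12\|c_\star\|^2$. It suffices to show that $\ell=0$. Suppose that $\ell>0$.

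\emph{Step 1: every law in $\mO$ unlearns.}
Let $\rho\in\mO$ have atoms $\omega_1,\dots,\omega_N$. For small $p>0$, all the laws
\[
\rho_{\boldsymbol u}=\rho+p\sum_{j=1}^N(\delta_{u_j}-\delta_{\omega_j}),\qquad\boldsymbol u\in I^N,
\]
lie in $\mO$, and all their atoms have mass at least $p$. By Dini's theorem, $L_\tau(\rho_{\boldsymbol u})\to\ell$ uniformly in $\boldsymbol u$.

During $[\tau,\tau+1]$, the alignment of each atom moves by at most $\sqrt{(L_\tau-\ell)/p}$. At some time in this interval we have $D\le L_\tau-\ell$, and then $|V(R)|\le\sqrt{D/p}$ at each atom. By Lemma \ref{lem:critical}, the alignments of all atoms therefore approach the finite set $Z=\bigcup_{F\in\mC}Z_F$, uniformly in $\boldsymbol u$.

At a fixed time, the alignment of the label $u_j$ under $\rho_{\boldsymbol u}$ is continuous on the connected set $I^N$, and it vanishes when $u_j=0$. At late times it must therefore lie near the point $0\in Z$ for all $\boldsymbol u$. So
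\begin{equation}\label{eq:dini}
\max_j\ \sup_{\boldsymbol u\in I^N}\big|R_\tau(u_j)\text{ under }\rho_{\boldsymbol u}\big|\to0 .
\end{equation}
Taking $u_j=\omega_j$ for all $j$ gives $\|R_\tau\|_\infty\to0$ under $\rho$. By Lemma \ref{lem:trunc}, $\ell=\ell_k$ for some $k\ge2$, and $k$ is the same for all laws in $\mO$. Normalize signs as in Appendix \ref{app:origin}. By Lemma \ref{lem:energy}, the limit $\Phi_\infty(\rho)\ge\log e_0$ exists for every $\rho\in\mO$.

\emph{Step 2: choice of a nearly extremal law.}
Let $\mO_0$ be the nonempty set of laws in $\mO$ with an atom at $0$, and let $\Phi_*=\inf_{\mO_0}\Phi_\infty$. Take $\delta$ and $\delta'$ from Lemmas \ref{lem:sign} and \ref{lem:escape}, with $K=\Phi_*+1$. These constants do not depend on the law, since $\mX$ is the class of all states. Choose $\rho\in\mO_0$ with $\Phi_\infty(\rho)<\Phi_*+\delta$.

In the family of Step 1, move only the piece taken from the atom at $0$. This gives laws
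\[
\rho_u=\rho+p(\delta_u-\delta_0)\in\mO_0,\qquad u\in I .
\]
By \eqref{eq:dini} and the uniform convergence of the risk, all their trajectories are $\delta$-collapsed from a common time $T$. Increase $T$ so that $\Phi_T(\rho)<\Phi_*+\delta$. For small $u$, continuity gives
\[
\Phi_T(\rho_u)<\Phi_*+\delta\le\Phi_\infty(\rho_u)+\delta ,
\]
so $\rho_u$ satisfies \eqref{eq:flat}.

\emph{Step 3: the moved atom escapes.}
By Lemma \ref{lem:escape}, there is $T_1$ such that $\mE_{T_1}<\min(\mE_T/2,\delta')$ and $B_{T_1}\ge1$ under $\rho$. For small $u>0$, the first inequality also holds under $\rho_u$. By Lemma \ref{lem:basic}(c), the label $u$ then satisfies the condition of Lemma \ref{lem:escape} at time $T_1$. So it reaches $R=s_0>\delta$. But $u$ is an atom of $\rho_u$, whose trajectory is $\delta$-collapsed. This contradiction proves (i).

\emph{Step 4: proof of (ii).}
Let $\rho$ be two-sided. Then $\|R_\tau\|_\infty=\sup_I|R_\tau|$, so Lemmas \ref{lem:trunc} and \ref{lem:nocollapse} exclude unlearning.

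If $\tau D_\tau$ is bounded, then $(1+A^2)D\to0$. By Lemma \ref{lem:critical}, $F_\tau$ approaches the finite set $\mC\cup\{c_\star\}$, and so it converges. If $A_\tau$ is bounded, Lemma \ref{lem:critical} bounds $D$ below outside any neighborhood of that finite set. There $\|\dot F\|\lesssim\sqrt D\lesssim D$, so both the time spent and the length traveled there are finite. Again $F_\tau$ converges. In both cases Theorem \ref{thm:limit} applies. \qed

\subsection{Proof of Corollary \ref{cor:sgd}}
For (i), choose $\tau$ with $L_\tau(\rho)<\epsilon/2$. The empirical law $\rho_m$ converges weakly to $\rho$ almost surely. So $L_\tau(\rho_m)<\epsilon/2$ with probability tending to one as $m\to\infty$, and Proposition \ref{prop:valid} applies.

For (ii), choose any $\rho'\in\mG$ and $\tau$ with $L_\tau(\rho')<\epsilon/2$. For large $m$, the set of vectors in $I^m$ whose empirical law satisfies $L_\tau<\epsilon/2$ is nonempty and open. It has positive probability under $\rho^{\otimes m}$, and Proposition \ref{prop:valid} applies on it. \qed

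\subsection{Proof of Proposition \ref{prop:sharp}}
Lemma \ref{lem:basic} does not use Assumption \ref{ass:gap}, apart from $c_1c_{\star,1}\ne0$. For $k=3$, replacing $(a,R)$ by $(-a,-R)$ for a label preserves its equations and its contribution to $F$. So in both cases we may assume that $\omega\ge0$.

Write $V=r_1s+r_ks^k$, and consider the maximal initial interval on which $r_1>0>r_k$. Let $\omega>0$. While $a>0$, the alignment $R$ stays nonnegative, and
\[
\frac d{d\tau}\big(a^2+\log(1-R^2)\big)=-2(k-1)r_k\,aR^k\ge0 .
\]
Hence $a\ge\omega$ and $R\ge0$ throughout the interval. This gives $M_k\ge0$ and $r_k\le c_kc_{\star,k}<0$. Moreover,
\[
\dot r_1=-c_1^2\,\Ep\big[RV(R)+a^2(1-R^2)V'(R)\big]\ge-c_1^2\,\Ep[R^2+a^2]\,r_1 ,
\]
so $r_1$ cannot reach zero. The interval is therefore $[0,\infty)$, and $L\ge\frac12(c_{\star,k}-c_kM_k)^2\ge\frac12c_{\star,k}^2$. \qed

\end{document}
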